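# How Many Simulator Queries Does an Implicit Safeguard Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A safeguard for black-box dynamics must find a safe control at every time step. The implicit safe set algorithm (ISSA) secures this by a grid search whose size is exponential in the control dimension $m$. We ask how many simulator queries are actually needed. The sets of safe control may be nonconvex and nonsmooth. We assume that they satisfy a uniform cone condition with half-angle $\theta$ and radius $\rho$, that they vary with the state at a rate of at most $\varepsilon\rho$ per time step, and that one ball of safe controls is known at the start. Fix $\theta$ and let $\varepsilon\le1$. If the simulator can be set to any state, the optimal expected number of queries per step, among safeguards that are safe with probability one, is $\Theta(1+m\varepsilon)$. A running average of safe Gaussian samples attains this rate over an infinite horizon. If the simulator can be started only from states already reached, and $\varepsilon$ is below a constant depending on $\theta$, the answer changes at right-angled corners. For $\theta>\pi/4$ the same rate holds up to logarithmic factors. For $\theta<\pi/4$, polynomially many queries suffice exactly when $\varepsilon=O(\sqrt{\log m/m})$. Finally, for $\theta<\pi/4$, any hard cap on the queries per step must be of order at least $\varepsilon e^{\Omega(m)}$.

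## 1 Introduction

A safeguard keeps a learning agent safe by replacing its unsafe actions. Energy function-based safeguards [2, 3] compute the replacement from an analytical model. Zhao, Li and Liu [1] showed that a simulator can take the place of the model. Their algorithm, ISSA, tests candidate controls one by one, and they report that these tests take 98% of its running time.

ISSA first shoots random rays from the nominal control. If all rays miss, it searches a grid for a safe *anchor* and then bisects between the anchor and the nominal control. Its guarantee rests on the grid, whose size is exponential in the control dimension. The search starts afresh at each step, so a shorter sampling time does not improve this bound.

Yet the robot held a safe control one step earlier, and its state has barely changed. That control is not enough by itself: it may lie in a corner where only an exponentially small fraction of directions is safe. We show that an average of recent safe samples stays away from such places, at a cost far below that of estimating one gradient when the sampling time is short.

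Three questions guide the paper: 1) how does the number of queries per step depend on the control dimension and the sampling time; 2) does it matter at which states the simulator can be queried; and 3) can the number of queries be bounded with certainty? Let $m$ be the control dimension, $\theta$ the cone half-angle of the sets of safe control, and $\varepsilon\le 1$ their relative drift per step. Under the cone, drift and initialization assumptions of Section 2, and for fixed $\theta$, our contributions are as follows.

- We give a safeguard that is safe with probability one and makes $O(1+m\varepsilon)$ expected queries per step, using only safe/unsafe labels. It queries states between consecutive states of the robot. A matching lower bound holds. At $\varepsilon=m^{-1/2}$, for example, the optimal cost is $\Theta(\sqrt m)$.
- Without access to intermediate states, and for $\varepsilon$ below a constant depending on $\theta$, the threshold is a right angle. For $\theta>\pi/4$ the cost remains $1+m\varepsilon$ up to logarithmic factors. For $\theta<\pi/4$ it is $\exp(\Theta(m\varepsilon^2))$ up to a factor $O(1+m\varepsilon)$.
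- For $\theta<\pi/4$, any safeguard with a hard cap on its queries per step needs a cap of order at least $\varepsilon e^{\Omega(m)}$. In particular, randomization is essential.

The lower bounds are worst-case over the stated class. They use simulators whose output reveals only whether a control is safe.

Section 2 formulates the problem, and Section 3 discusses related work. Sections 4 and 5 present and analyze the averaging safeguard. Sections 6 and 7 treat obtuse corners, and Section 8 proves the lower bounds.

## 2 Problem Formulation

**Dynamics.** The system is $x_{t+1}=f(x_t,u_t)$ with sampling time $dt$. The state space $\mathcal X$ is convex. The control space $\mathcal U\subset\mathbb R^m$, $m\ge2$, is compact with diameter $D$. A *query* evaluates $f$ at one pair $(x,u)$.

**Set of Safe Control.** For a safety index $\phi$ and a decay $\eta\ge0$, the set used in [1] is

$$\mathcal U_S^D(x)=\{u\in\mathcal U:\phi(f(x,u))\le\max\{\phi(x)-\eta,0\}\}.$$

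Controls from this set keep $\{\phi\le0\}$ forward invariant. We fix a known threshold $\bar\phi(x)\le\max\{\phi(x)-\eta,0\}$ and search in

$$K(x)=\{u\in\mathcal U:\phi(f(x,u))\le\bar\phi(x)\}\subseteq\mathcal U_S^D(x).$$

Points of $K(x)$ are labeled *safe*, and all other points of $\mathbb R^m$ are labeled *unsafe*. The choice $\bar\phi=\phi-\eta$ is often convenient, because $\mathcal U_S^D$ can shrink abruptly as $\phi$ approaches zero.

**Regularity.** Let $B(z,r)$ be the closed Euclidean ball. Fix $\theta\in(0,\pi/2)$ and $\rho>0$, and put $\beta=\sin\theta$. For a unit vector $v$, define the cone $\mathcal C(v)=\{w:\langle w,v\rangle\ge|w|\cos\theta\}$. It contains $B(tv,t\beta)$ for every $t\ge0$.

**Assumption 1 (Cone Condition).** Each $K=K(x)$ is nonempty and closed. Every ball $B$ of radius $\rho$ has an *axis*: a unit vector $v$ such that $y\in K\cap B$, $y'\in B$ and $y'-y\in\mathcal C(v)$ imply $y'\in K$.

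**Assumption 2 (Bounded Drift).** In some norm on the states, $\|f(x,u)-x\|\le S\,dt$ and $K(x)\subseteq K(x')+B(0,L\|x-x'\|)$ for all $x,x',u$. The *relative drift* is $\varepsilon=LS\,dt/\rho>0$.

**Assumption 3 (Initial Anchor).** A point $z_0$ with $B(z_0,\beta\rho/4)\subseteq K(x_0)$ is given.

Assumption 1 is the uniform cone property of Lipschitz domains [4]. It permits holes, several components, and wedges of opening $2\theta$. Thus $\theta<\pi/4$ permits right-angled corners, while $\theta>\pi/4$ excludes them.

*Remark 1.* A uniform constraint qualification gives the conditions on $K$. Suppose that $K(x)=\{u:g(x,u)\le0\}$ is nonempty, where $g$ is $L_u$-Lipschitz in $u$ and $L_x$-Lipschitz in $x$. Suppose also that on each $\rho$-ball meeting $\{|g(x,\cdot)|\le\gamma\rho\}$, the function decreases at rate at least $\gamma\in(0,L_u)$ along some fixed unit vector. Then $-\nabla_ug$ is almost everywhere within angle $\arccos(\gamma/L_u)$ of that vector, which gives $\beta=\gamma/L_u$. Moving along the vector repairs a small violation, which gives $L=L_x/\gamma$.

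**Safeguard Synthesis.** A *safeguard* is a possibly randomized algorithm with memory. It knows all the data above except $f$. At each step it queries the nominal control $u_t^r$ and applies it if it lies in $\mathcal U_S^D(x_t)$. Otherwise it applies another element of that set. It must do so with probability one on every system satisfying Assumptions 1–3. Its *cost* is the supremum, over systems, nominal policies and steps $t$, of the expected number of queries at step $t$.

With *free access*, the safeguard may query any state. With *local access*, it may query only states that the robot has visited or the simulator has returned. Local access covers ISSA and multi-step rollouts.

Given a safe control, $O(1+\log(D/\mathrm{tol}))$ further bisection queries toward $u_t^r$ reach the boundary of $\mathcal U_S^D(x_t)$ to a tolerance $\mathrm{tol}\le D$, as in [1]. We leave this optional step out of the cost. We do not claim to compute the exact projection of $u_t^r$.

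## 3 Related Work

**Black-Box Safe Control.** The query bound for ISSA is a product over the control coordinates [1, Lemma 3]. It uses a cube inside the set of safe control and no relation between steps, so our improvement relies on stronger regularity. Recent derivative-free filters derive their guarantees from a stored safe input sequence and an invariant set [5], or from a backup policy [6]. Here no backup is supplied, and the cost of maintaining one is the quantity under study.

**Membership Oracles.** For a convex body with a known interior ball, Lee, Sidford and Vempala [7] obtain a separating hyperplane with $\tilde O(m)$ queries and optimize with $\tilde O(m^2)$. Narayanan and Rakhlin [8] track changing log-concave distributions on a fixed convex body with a known barrier. Vempala and Wibisono [10] sample a fixed nonconvex body from a warm start with $\tilde O(m^3)$ queries, times factors for isoperimetry and volume growth. They use the In-and-Out sampler [9], whose capped Gaussian rejection loop we share. These results solve other tasks, and they do not give a per-step cost sublinear in $m$ for a moving unknown nonconvex set.

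**Averaging and Tracking.** Moving toward accepted samples is the idea behind mean shift [11] and the cross-entropy method [12]. Passing through intermediate problems is standard numerical continuation. Evolutionary algorithms have been analyzed on particular moving optima [13, 14]. Our contribution is a contraction inequality for the update, Lemma 3, which needs neither convexity nor smoothness and yields the optimal rate.

**Lower Bounds.** Our counting argument resembles data-rate bounds in control [15]. Hiding a direction from all queries is a classical device [16], which underlies the $\sqrt{\log m/m}$ limit for approximating radii of convex bodies [17]. An exponential price of determinism is also known in nonsmooth nonconvex optimization [18]. We adapt these ideas to moving sets of safe control.

## 4 Anchor Averaging Algorithm for Systems with Arbitrary Corners

The algorithm stores an anchor $z$, which need not be safe, and its most recent safe sample $u$. It has two stages.

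- **Offline:** Choose the parameters by the rule below.
- **Online:** Draw Gaussian samples around $z$, and move $z$ slightly toward each safe sample.

### 4.1 Parameter Design Rule

Set

$$\Gamma=\Big\lceil\frac8\beta\Big\rceil,\qquad \sigma=\frac{\rho}{4\Gamma\sqrt m},\qquad h=\frac{\beta^2}{4\sqrt m},\qquad M=\Gamma^{4m},$$

$$\alpha=\frac{\beta^2h}{8},\qquad \delta=\frac{\varepsilon\rho}{\beta\sigma},\qquad n=\Big\lceil\frac{2\delta}{\alpha}\Big\rceil.$$

Since $\Gamma\le9/\beta$,

$$\delta\le36\beta^{-2}\varepsilon\sqrt m,\qquad n\le1+2304\,\beta^{-6}m\varepsilon.\tag{1}$$

### 4.2 Online Procedure

**Algorithm 1 (Update on a Set $K$).**

1. Draw $U\sim\mathcal N(z,\sigma^2I)$ until $U\in K$, at most $M$ times. On success, set $z\leftarrow z+h(U-z)$ and $u\leftarrow U$.
2. If all $M$ draws fail, *reseed*. Draw $z'$ uniformly from $B(u,\rho)$ and test $m$ samples from $\mathcal N(z',\sigma^2I)$. Repeat with a new $z'$ until all $m$ samples are safe. Set $z\leftarrow z'$ and let $u$ be the last sample.

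**Algorithm 2 (Anchor Averaging).** Start with $z=u=z_0$. At each step $t\ge1$, perform $n$ updates, as follows.

- In the *free version*, update $j$ uses $K\big(x_{t-1}+\frac jn(x_t-x_{t-1})\big)$.
- In the *local version*, every update uses $K(x_t)$.

At every step, apply $u_t^r$ if it lies in $\mathcal U_S^D(x_t)$, and apply $u$ otherwise.

### 4.3 Understanding the Design Rule

The following picture motivates the rule and is not used in the proofs. Near the boundary, a safe sample pulls the anchor inward by order $h\sigma$. It also moves the anchor sideways by the much larger distance $h\sigma\sqrt m$. On average, the sideways motion acts like a relative change $h^2$ in the sampling variance, which changes any Gaussian probability by only $O(h^2\sqrt m)$. The inward pull therefore wins for $h$ up to order $m^{-1/2}$. Each update then gains order $\rho/m$, and order $m\varepsilon$ updates offset the drift.

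## 5 Theoretical Results for Anchor Averaging

**Theorem 1 (Safety and Cost).** *Under Assumptions 1–3, there is an absolute constant $C$ such that:*

*(a) the free version of Algorithm 2 is a safeguard of cost at most $C(1+\beta^{-6}m\varepsilon)$;*

*(b) if $\varepsilon\le\beta/4$, the local version is a safeguard of cost at most $C(1+\beta^{-6}m\varepsilon)\exp(C\beta^{-6}m\varepsilon^2)$.*

Let $Z$ be a standard Gaussian vector, and let $\Phi$ be the standard normal distribution function. Define

$$F_K(z)=\mathbb P(z+\sigma Z\in K),\qquad V_K=1/F_K,\qquad W_K=\min\{V_K,M^2\},\qquad p=1+\beta^2/16.$$

Thus $V_K(z)$ is the mean number of draws per safe sample. The proof rests on two propositions: an update contracts $W_K$ (Section 5.1), and a drift of the set increases it by a controlled amount (Section 5.2).

We use three standard Gaussian inequalities.

- **Concentration.** $\mathbb P(|Z|>\sqrt m+t)\le e^{-t^2/2}$ for $t\ge0$.
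- **Isoperimetry [19].** For closed $A$, $\Phi^{-1}(\mathbb P(Z\in A+B(0,t)))\ge\Phi^{-1}(\mathbb P(Z\in A))+t$.
- **Reverse hypercontractivity [20].** Let $P_\varrho g(x)=\mathbb Eg(\varrho x+\sqrt{1-\varrho^2}Z)$ and $\|g\|_q=(\mathbb Eg(Z)^q)^{1/q}$. If $g\ge0$, $q_1<q_2<1$ and $0\le\varrho\le\sqrt{(1-q_2)/(1-q_1)}$, then $\|P_\varrho g\|_{q_1}\ge\|g\|_{q_2}$.

The design rule, with $\Gamma\ge9$, $m\ge2$ and $\alpha\ge128/(\Gamma^4\sqrt m)$, gives

$$\tau:=\mathbb P(\sigma|Z|>\rho/2)\le e^{-(2\Gamma-1)^2m/2}\le M^{-7},\qquad m\Gamma^m\le M,\qquad \frac{\Gamma^2}{M}\le\frac{\alpha}{128}.\tag{2}$$

It also gives $\alpha\le1/32$ and $1\le p(1-\alpha)\le2$. Finally, $B(z,\beta\rho/4)\subseteq K$ implies $F_K(z)\ge1/2$.

### 5.1 Contraction of One Update

**Proposition 1 (One Update).** *Let $K$ satisfy the cone condition, and let $\operatorname{dist}(u,K)\le\rho/4$. Algorithm 1 makes at most $2W_K(z)$ expected queries, and its new anchor $z^+$ satisfies*

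$$\big(\mathbb EW_K(z^+)^p\big)^{1/p}\le e^{5\alpha}W_K(z)^{1-\alpha}.$$

We first prove the contraction for sets with one global axis, and then localize it.

#### 5.1.1 Preliminary Results

**Lemma 1 (Local Geometry).** *Let $K$ satisfy the cone condition.*

*(i) If $B$ is a $\rho$-ball with axis $v$, then $A=(K\cap B)+\mathcal C(v)$ is closed, $A+\mathcal C(v)=A$, and $A\cap B=K\cap B$.*

*(ii) If $\operatorname{dist}(u,K)\le\rho/4$, a uniform point $z\in B(u,\rho)$ satisfies $B(z,\beta\rho/4)\subseteq K$ with probability at least $(\beta/4)^m$.*

*(iii) If $K^-\subseteq K+B(0,d)$ with $d\le\beta\rho/4$, then for every $z$ there is a vector $w$ of length $d/\beta$ with $(K^-\cap B(z,\rho/2))+w\subseteq K$.*

*Proof.* Part (i) follows from the cone condition, compactness of $K\cap B$ and convexity of $\mathcal C(v)$.

For (ii), take $y\in K\cap B(u,\rho/4)$ and an axis $v$ of $B(y,\rho)$. Then $B(y+\rho v/2,\beta\rho/2)\subseteq K$. The concentric ball of half the radius lies in $B(u,\rho)$, and all its points have the required property.

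For (iii), take an axis $v$ of $B(z,\rho)$ and put $w=(d/\beta)v$. Given $y\in K^-\cap B(z,\rho/2)$, choose $y'\in K$ with $|y-y'|\le d$. Both $y'$ and $y+w$ lie in $B(z,\rho)$, and $y+w-y'\in B(w,d)\subseteq\mathcal C(v)$. ∎

**Lemma 2 (Gain in Jensen's Inequality).** *Let $0<b\le1/2$ and $\lambda=\sqrt{1+b^2}$. Suppose $g:\mathbb R\to(0,1)$ and $\Phi^{-1}(g(t))-bt$ is nondecreasing. Then, for a standard normal $Y$,*

$$\mathbb E\frac1{2g(Y)}\ge\big(2\,\mathbb Eg(Y)\big)^{-\lambda}.$$

*Proof.* Choose $a$ so that $g_0(t)=\Phi(a+bt)$ has the same Gaussian mean as $g$. This mean is $\Phi(a/\lambda)$. By the monotonicity hypothesis, there is a $t_0$ with $g\le g_0$ to its left and $g\ge g_0$ to its right. Since $g_0^{-2}$ is decreasing,

$$\mathbb E\frac{g-g_0}{g_0^2}\le\frac{\mathbb E(g-g_0)}{g_0(t_0)^2}=0.$$

The expectation exists because $b^2<1/2$. The tangent inequality $1/g\ge1/g_0-(g-g_0)/g_0^2$ and convexity of $1/\Phi$ now give $\mathbb E[1/g]\ge\mathbb E[1/g_0]\ge1/\Phi(a)$. Finally, $\log(2\Phi)$ is concave and vanishes at zero, so $2\Phi(a)\le(2\Phi(a/\lambda))^\lambda$. ∎

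**Lemma 3 (Contraction with a Global Axis).** *Let $A$ be nonempty and closed, with $A+\mathcal C(v)=A$. For $U\sim\mathcal N(z,\sigma^2I)$,*

$$\mathbb E\big[V_A(z+h(U-z))^p\mid U\in A\big]\le\big(e^{4\alpha}V_A(z)^{1-\alpha}\big)^p.$$

*Proof.* Translate and scale so that $z=0$ and $\sigma=1$. The claim is trivial for $A=\mathbb R^m$. Otherwise $H_a(y)=\mathbb P(y+\sqrt aZ\in A)$ lies in $(0,1)$ for all $a>0$. Write $V=1/H_1(0)$. Since $A+B(0,t\beta)\subseteq A-tv$, isoperimetry gives

$$\Phi^{-1}(H_a(y+tv))\ge\Phi^{-1}(H_a(y))+t\beta/\sqrt a\qquad(t\ge0).\tag{3}$$

Represent $U$ as $X+\sqrt{1-h}\,Z$, with $X\sim\mathcal N(0,hI)$ independent of $Z$. We compare the results of conditioning in the two possible orders.

*Step 1: Conditioning on $X$.* We have $\mathbb P(U\in A\mid X)=H_{1-h}(X)$. Apply reverse hypercontractivity to $\mathbf 1_A$ with $\varrho=\sqrt h$, $q_1=1-p$ and $q_2=1-hp$. It gives

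$$\mathbb E\big[\mathbf 1_A(U)H_{1-h}(X)^{-p}\big]=\mathbb EH_{1-h}(X)^{1-p}\le V^{(p-1)/(1-hp)}\le V^{p-1+\alpha}.\tag{4}$$

The last inequality uses $1/(1-hp)\le1+2h$ and $2h(p-1)=\alpha$.

*Step 2: Conditioning on $U$.* Given $U$, the law of $X$ is $\mathcal N(hU,h(1-h)I)$. Hence $\mathbb E[H_{1-h}(X)\mid U]=H_{1-h^2}(hU)$.

Condition also on the component of $X$ orthogonal to $v$. By (3), Lemma 2 applies to the remaining standardized coordinate with $b=\beta\sqrt h$, so $\lambda=\sqrt{1+8\alpha}$. Average over the orthogonal component using convexity of $t^{-\lambda}$, and then use convexity of $t^p$. This yields

$$\mathbb E\big[(2H_{1-h}(X))^{-p}\mid U\big]\ge\big(2H_{1-h^2}(hU)\big)^{-\lambda p}.\tag{5}$$

*Step 3: Restoring the variance.* Let $\Lambda$ be the density of $\mathcal N(0,(1-h^2)I)$ with respect to $\mathcal N(0,I)$. For $q\ge1$, direct integration gives

$$\mathbb E\Lambda(Z)^q=\big[(1-h^2)^{q-1}(1+(q-1)h^2)\big]^{-m/2}\le e^{mq^2h^4/4}.$$

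Here we used $-\log(1-h^2)\le h^2+h^4$ and $\log(1+t)\ge t-t^2/2$. The design rule makes $mh^4=4\alpha^2$. Hölder's inequality with $q=1/\alpha$ therefore gives

$$H_{1-h^2}(y)\le e^\alpha H_1(y)^{1-\alpha}\quad\text{for every }y.\tag{6}$$

*Step 4: Combining the bounds.* Put $\kappa=(1-\alpha)\lambda$. Inequalities (4)–(6) and $\mathbb P(U\in A)=1/V$ imply

$$\mathbb E\big[V_A(hU)^{\kappa p}\mid U\in A\big]\le(2^{\lambda-1}e^{\alpha\lambda})^pV^{p+\alpha}\le(e^{4\alpha}V^{1+\alpha})^p,$$

because $\lambda\le1+4\alpha\le9/8$. For $\alpha\le1/32$ we also have $1/\lambda\le1-3\alpha$, so $1/\kappa\le1-2\alpha$. Jensen's inequality and $(1+\alpha)(1-2\alpha)\le1-\alpha$ finish the proof. ∎

#### 5.1.2 Proof of Proposition 1

Write $V=V_K(z)$ and $W=W_K(z)$.

*Reseeding.* By Lemma 1(ii), a candidate $z'$ is accepted with probability

$$a=\mathbb EF_K(z')^m\ge(\beta/4)^m2^{-m}\ge\Gamma^{-m}.$$

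Reseeding thus takes at most $m\Gamma^m\le M$ expected queries. The accepted point has density proportional to $F_K^m$ on $B(u,\rho)$. By Jensen's inequality, the mean of $V_K^p$ at that point is

$$a^{-1}\mathbb EF_K(z')^{m-p}\le a^{-p/m}\le\Gamma^2.$$

Reseeding occurs with probability at most $e^{-M/V}\le W/M$. The first loop takes at most $\min\{V,M\}\le W$ expected queries. The total is therefore at most $2W$.

*Case 1: $V\ge M^2$.* The first loop succeeds with probability at most $1/M$. Hence

$$\mathbb EW_K(z^+)^p\le M^{2p-1}+\Gamma^2\le2M^{2p-1}\le W^{p(1-\alpha)}.$$

*Case 2: $V<M^2$.* Take $A$ from Lemma 1(i) for $B(z,\rho)$. On $B(z,\rho/2)$ we have $|F_K-F_A|\le\tau$. In particular, $A$ is nonempty. With $\xi=1/M$, (2) gives $W_K\le(1+\xi)V_A$ on that ball, and $V_A(z)\le V/(1-\xi)$.

Let $U\sim\mathcal N(z,\sigma^2I)$. Success of the first loop contributes at most

$$V\,\mathbb E\big[\mathbf 1_K(U)W_K(z+h(U-z))^p\big]$$

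to $\mathbb EW_K(z^+)^p$. Split according to whether $|U-z|>\rho/2$. By Lemma 3, the contribution is at most

$$V\tau M^4+(1+\xi)^2e^{4\alpha p}\,V\,V_A(z)^{p(1-\alpha)-1}\le\xi+\frac{(1+\xi)^2}{1-\xi}e^{4\alpha p}V^{p(1-\alpha)}.$$

Reseeding contributes at most $\Gamma^2V/M\le(\alpha/128)V^{p(1-\alpha)}$. Since $\xi\le\alpha/128$, the sum is at most $(1+\alpha)e^{4\alpha p}V^{p(1-\alpha)}$, as required. ∎

### 5.2 Effect of the Drift

**Proposition 2 (One Drift).** *Let $K$ satisfy the cone condition, and let $K^-\subseteq K+B(0,\varepsilon\rho)$ with $\varepsilon\le\beta/4$. For every $z$ and $s\in(0,1]$,*

$$W_K(z)\le e^{\alpha+(1+1/s)\delta^2/2}\,W_{K^-}(z)^{1+s}.$$

*Proof.* This is trivial if $W_{K^-}(z)=M^2$. Otherwise Lemma 1(iii) gives a vector $w$ of length $\delta\sigma$ with

$$F_K(z+w)\ge F_{K^-}(z)-\tau\ge(1-1/M)F_{K^-}(z).$$

Hölder's inequality for the density of a shifted Gaussian gives $F_K(z+w)\le F_K(z)^{1/(1+s)}e^{\delta^2/(2s)}$. Combine the two bounds and use $(1-1/M)^{-2}\le e^\alpha$. ∎

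### 5.3 Proof of Theorem 1

We begin with (b). Before every update, $u$ is within $\varepsilon\rho\le\rho/4$ of the current set. By Proposition 1, every update ends with probability one, and it returns a point of that set. So the algorithm is a safeguard.

Let $W_{t,j}$ be the value of $W_{K(x_t)}$ at the anchor after $j$ updates of step $t$. Set $W_{0,n}=W_{K(x_0)}(z_0)\le2$. Let $\mathbb E_t$ denote expectation given the history before these updates, which determines $K(x_t)$. With $\pi_j=(1-\alpha)^j$, Proposition 1 and Jensen's inequality give, by induction on $j$,

$$(\mathbb E_tW_{t,j}^p)^{1/p}\le e^{5(1-\pi_j)}W_{t,0}^{\pi_j}.\tag{7}$$

Proposition 2 holds along every trajectory, even though $x_t$ depends on earlier random choices. Taking $s=\min\{\delta,1\}$ gives

$$W_{t,0}\le e^{\alpha+\delta+\delta^2}W_{t-1,n}^{1+\delta}.$$

Put $a=n\alpha\ge\max\{\alpha,2\delta\}$. Then $\pi_n\le e^{-a}$, $1-\pi_n\le\min\{a,1\}$ and $\pi_n(1+\delta)\le e^{-a/2}$. By Jensen's inequality, $y_t=p^{-1}\log\mathbb EW_{t,n}^p$ satisfies

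$$y_t\le5\min\{a,1\}+e^{-a}\Big(\frac{3a}2+\frac{a^2}4\Big)+e^{-a/2}y_{t-1}\le6.5\min\{a,1\}+e^{-a/2}y_{t-1}.$$

Since $1-e^{-a/2}\ge0.39\min\{a,1\}$, induction gives $y_t\le17$ for all $t$.

Now apply Proposition 2 with $s=p-1$ to obtain $\mathbb EW_{t,0}\le e^{\alpha+17p}e^{9\delta^2/\beta^2}$. By Proposition 1 and (7), the expected number of queries at step $t$ is at most

$$1+2\sum_{j<n}\mathbb EW_{t,j}\le1+2ne^5\,\mathbb EW_{t,0}\le Cn\,e^{9\delta^2/\beta^2}.\tag{8}$$

Substituting (1) proves (b).

For (a), treat each intermediate state as a step of its own. By Assumption 2, the drift parameters become $\delta/n\le\alpha/2$ and $\varepsilon/n\le\beta/4$. The design rule prescribes exactly one update for such a step. The argument above used only the cone condition and the drift between consecutive sets, so (8) bounds the cost of each such step by an absolute constant. Summing over the $n$ intermediate states and using (1) proves (a). ∎

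## 6 Anchor Refresh Algorithm for Systems with Obtuse Corners

When $\theta>\pi/4$, an averaged inward normal lies strictly inside the cone $\mathcal C(v)$. A long move in that direction gives an anchor that stays safe for many steps.

In this section and the next, put

$$\omega=\theta-\frac\pi4,\qquad r=\frac\rho4\sin\omega,\qquad\sigma=\frac r{8\sqrt m},$$

$$N=\Big\lfloor\frac{\beta\sin\omega}{8\varepsilon}\Big\rfloor,\qquad J=\Big\lceil\log_2\frac{10(D+2\rho)}\sigma\Big\rceil,\qquad k=\lceil C_\theta mJ\rceil,$$

where $C_\theta$ is a sufficiently large constant depending only on $\theta$. Define $F_K$ and $\tau$ with this new $\sigma$. An *estimate* at $y$ is the safe fraction among $k$ fresh samples from $\mathcal N(y,\sigma^2I)$. Fix a point $o$ at distance $\rho$ from $\mathcal U$.

**Algorithm 3 (Anchor Refresh).** Start with $z=u=z_0$, and draw $t_0$ uniformly from $\{1,\dots,N\}$. At steps $t_0,t_0+N,\dots$, refresh the anchor using $K=K(x_t)$:

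1. Take an estimate at $z$. While it is below $1/2$, redraw $z$ uniformly from $B(u,\rho)$ and estimate again.
2. Bisect the segment from $z$ to $o$ a total of $J$ times. The midpoint replaces the first endpoint if its estimate is at least $1/2$, and the second endpoint otherwise. Let $b$ be the final first endpoint.
3. Draw $k$ samples $b+\sigma Z_i$ and compute $\hat g=k^{-1}\sum_i\mathbf 1_K(b+\sigma Z_i)Z_i$. Choose a safe sample $y\in B(b,\rho/2)$ and set $z\leftarrow y+\frac\rho4\hat g/|\hat g|$. If this is undefined, leave $z$ unchanged.

At every step, after any refresh, query $z$. If it is safe, set $u\leftarrow z$. Otherwise sample uniformly from $B(u,\rho)$ until a safe point is found, and store that point as $u$. Apply $u_t^r$ or $u$ as in Algorithm 2.

## 7 Theoretical Results When the Corners Are Obtuse

**Theorem 2 (No Exponential Cost for Obtuse Corners).** *Suppose Assumptions 1–3 hold with $\theta>\pi/4$ and $\varepsilon\le\beta\sin(\theta-\pi/4)/8$. Algorithm 3 is a safeguard that queries only the current state. Its cost is*

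$$O_\theta\big(1+m\varepsilon\log^2(2+mD/\rho)\big).$$

### 7.1 Preliminary Results

**Lemma 4 (A Refresh Finds a Deep Anchor).** *Given any past, with probability at least $1-\Gamma^{-m}$, all estimates in a refresh have error at most $0.1$ and the new anchor satisfies $B(z,r)\subseteq K$.*

*Proof.* Markov's inequality gives $\tau\le\sin^2\omega/256$. It also gives $F_K(y)\ge15/16$ whenever $B(y,r/2)\subseteq K$. By Hoeffding's inequality, an estimate has error above $0.1$ with probability at most $2e^{-k/50}$.

Since $r\le\beta\rho/4$, Lemma 1(ii) shows that each redraw ends the first loop with probability at least $(\beta/4)^m/2\ge\Gamma^{-m}$. The probability of any inaccurate estimate is therefore at most $2(1+\Gamma^m+J)e^{-k/50}$.

Suppose all estimates are accurate. After the first loop, $F_K(z)\ge0.4>\tau$, so $|z-o|\le D+2\rho$. Also $F_K(o)\le\tau$. The bisection ends with two points at distance at most $\sigma/10$. The first has $F_K\ge0.4$ and the second has $F_K\le0.6$. Since $F_K$ is $1/\sigma$-Lipschitz, $0.4\le F_K(b)\le0.7$.

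Take $A$ and $v$ from Lemma 1(i) for $B(b,\rho)$, and put

$$g=\sigma\nabla F_A(b)=\mathbb E[\mathbf 1_A(b+\sigma Z)Z].$$

The function $F_A$ is nondecreasing along every direction in $\mathcal C(v)$. So the angle between $g$ and $v$ is at most $\pi/2-\theta=\theta-2\omega$. Moreover, (3) and $F_A(b)\in[0.39,0.71]$ give

$$|g|\ge\beta\,\Phi'\big(\Phi^{-1}(F_A(b))\big)\ge0.2.$$

The Cauchy–Schwarz inequality, applied in each direction, gives $|\mathbb E\hat g-g|\le\sqrt\tau\le\sin\omega/16$. Along a fixed unit vector, each summand of $\hat g$ is bounded in absolute value by that of a standard normal. The sub-Gaussian tail bound and a $1/2$-net of the sphere then give $|\hat g-\mathbb E\hat g|\le0.1\sin\omega$, except with probability $5^me^{-ck\sin^2\omega}$, where $c>0$ is absolute. The sample $y$ exists except with probability $0.61^k$.

Outside these events, $|\hat g-g|\le|g|\sin\omega$. The angle between $\hat g$ and $v$ is then at most $\theta-\omega$. Hence the new anchor satisfies

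$$B(z,r)\subseteq(y+\mathcal C(v))\cap B(b,\rho)\subseteq K.$$

For large enough $C_\theta$, the exceptional probabilities sum to at most $\Gamma^{-m}$. ∎

### 7.2 Proof of Theorem 2

The stored point $u$ is verified to be safe at each step, and Lemma 1(ii) shows that all loops end with probability one. So Algorithm 3 is a safeguard.

Suppose $B(z,r)\subseteq K(x_t)$, as holds initially. For $j\le N$, Lemma 1(iii) with $d=j\varepsilon\rho$ places a translate of this ball in $K(x_{t+j})$. The shift has length at most $r/2$. Thus $B(z,r/2)\subseteq K(x_{t+j})$, so $z$ is safe and $F_{K(x_{t+j})}(z)\ge15/16$.

Condition on $t_0$. By Lemma 4, the anchor is unsafe at a given step with probability at most $\Gamma^{-m}$. The uniform search then takes at most $\Gamma^m$ expected queries, so it contributes $O(1)$ to the cost.

Similarly, a refresh has to redraw $z$ with probability at most $2\Gamma^{-m}$, and the redraws then take at most $k\Gamma^m$ expected queries. A refresh therefore takes $O(kJ)$ expected queries. A given step contains a refresh with probability at most $1/N$, so the cost is $O(1+kJ/N)$. This is the stated bound. ∎

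## 8 Theoretical Results for Arbitrary Safeguards

**Theorem 3 (Lower Bounds).** *For each $\theta\in(0,\pi/2)$ there is a constant $c>0$ such that the following holds for all $m\ge2$ and $0<\varepsilon\le1$. Consider the systems satisfying Assumptions 1–3 whose control space is a suitable ball of radius $O_\theta(\rho)$.*

*(a) Every safeguard, even with free access, has cost at least $c(1+m\varepsilon)$.*

*(b) If $\theta<\pi/4$, every safeguard with local access has cost at least $c\exp(cm\varepsilon^2)$.*

*(c) If $\theta<\pi/4$ and a safeguard, even with free access, almost surely makes at most $Q$ queries per step on every system, then $Q\ge c\varepsilon\exp(cm)$.*

*Parts (a) and (b) hold even if all sets $K(x)$ are convex.*

For fixed $\theta$, Theorems 1(a) and 3(a) give the optimal cost $\Theta(1+m\varepsilon)$ under free access. For fixed $\theta<\pi/4$ and $\varepsilon\le\beta/4$, Theorems 1(b) and 3(b) show that the optimal cost under local access is polynomial in $m$ exactly when $m\varepsilon^2=O(\log m)$.

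### 8.1 Preliminary Results

Choose $\zeta\in(0,1/8]$, depending only on $\theta$, with $3\zeta\le\cos\theta$. If $\theta<\pi/4$, take it small enough that also

$$\cos\big(\theta+\tfrac\pi4+\tfrac12\arcsin4\zeta\big)\ge3\zeta.\tag{9}$$

Put $R=\rho/\zeta$ and $\mathcal U=B(0,7R)$. Let $\Psi$ consist of the functions $\psi(u)=\langle v,u\rangle-\chi(u)$, where $|v|=1$, $\chi$ is $\zeta$-Lipschitz and $\chi(0)=0$. Define the *cut balls*

$$K_\ell^\psi=\{u\in B(0,R):\psi(u)\ge\ell\}.$$

**Lemma 5 (Cut Balls).** *Balls of radius $R$ satisfy the cone condition. If $\theta<\pi/4$, $\psi\in\Psi$ and $\ell\le\ell'\le\rho$, then $K_\ell^\psi$ satisfies the cone condition and $K_\ell^\psi\subseteq K_{\ell'}^\psi+B(0,4(\ell'-\ell))$.*

*Proof.* Suppose $B=B(o,\rho)$ meets the sphere $|u|=R$, and put $\nu=-o/|o|$. On $B$, the vector $-u/|u|$ differs from $\nu$ by at most $2\rho/(R-\rho)\le3\zeta$. Hence $|u|$ is nonincreasing in $B$ along every $w$ with $\langle\nu,w\rangle\ge3\zeta|w|$. So $\nu$ is an axis for $B(0,R)$. If $B$ misses the sphere, any axis works. This proves the first claim.

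The function $\psi$ is nondecreasing along every $w$ with $\langle v,w\rangle\ge\zeta|w|$. For the cut ball, use the axis $v$ if $B$ misses the sphere. Use $\nu$ if $B$ meets the sphere and $\psi\ge\ell$ on $B$.

In the remaining case, $B$ meets the sphere and some $y\in B$ has $\psi(y)<\rho$. Then $\langle v,o\rangle\le2\rho+\zeta(R+2\rho)\le3.25\rho$. Since $|o|\ge7R/8$, we get $\langle v,\nu\rangle\ge-4\zeta$. The bisector of $v$ and $\nu$ makes an angle at most $\pi/4+\frac12\arcsin4\zeta$ with each of them. By (9), it is an axis.

All these cut balls contain $Rv$. If $y\in K_\ell^\psi\setminus K_{\ell'}^\psi$, then $\langle v,y\rangle\le2\zeta R$. For $t\in[0,1]$, the point $y+t(Rv-y)$ lies in $B(0,R)$, within distance $2tR$ of $y$. Its value of $\psi$ exceeds $\psi(y)$ by at least $tR(1-4\zeta)\ge tR/2$. The segment therefore reaches level $\ell'$ within distance $4(\ell'-\ell)$ of $y$. ∎

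### 8.2 Proof of Theorem 3

A family $(K_s)_{s\ge0}$ of subsets of $\mathcal U$ defines a system on $\mathcal X=[0,\infty)\times[0,1]$ by

$$f((s,y),u)=\big(s+1,\ \mathbf 1[u\notin K_s]\big),\qquad\phi(s,y)=y,\qquad\bar\phi=0.$$

Start at $(0,0)$ with $z_0=0$, and let the nominal control always be $0$. Then $K(s,y)=K_s=\mathcal U_S^D(s,0)$, and each query returns one bit of information. In the maximum norm, Assumption 2 holds whenever $K_s\subseteq K_{s'}+B(0,\varepsilon\rho|s-s'|)$ for all $s,s'$. Every family below has $K_0=B(0,R)$, so Assumption 3 holds. In (a) and (b), write $Q\ge1$ for the cost.

**Part (a).** A maximal $3R$-separated subset $\mathcal P$ of $B(0,6R)$ has at least $2^m$ points, by comparison of volumes. Put $T=\lceil6R/(\varepsilon\rho)\rceil$, choose $o$ uniformly from $\mathcal P$, and let

$$K_s=B\big(\min\{s/T,1\}\,o,\ R\big).$$

The possible sets $K_T$ are disjoint, so the control applied at step $T$ identifies $o$. The visited states $(t,0)$ carry no information about $o$. For a fixed random seed, the safeguard is thus a binary decision tree with a different leaf for each $o$. The average depth of these leaves is at least $m$. Hence $Q(T+1)\ge m$. Together with $Q\ge1$ and $T=O_\theta(1/\varepsilon)$, this proves (a).

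**A Reference Simulator.** For (b) and (c), put

$$\Delta=\varepsilon\rho/4,\qquad T=\lceil2R/\Delta\rceil+1,\qquad\ell(s)=\Delta\min\{s-T+\tfrac12,\tfrac12\}.$$

Again $T=O_\theta(1/\varepsilon)$. By Lemma 5, the family $K_s=K^\psi_{\ell(s)-\ell_*}$ is admissible for all $\psi\in\Psi$ and $\ell_*\ge0$.

Make the safeguard query every control that it applies, at the price of one more query per step. To finish step $T$, it must then receive the answer "safe" at $s=T$.

The *reference simulator* answers "safe" exactly when $|u|\le R$ and $\ell(s)\le0$. It never gives that answer at $s=T$. So a run whose first $k$ answers agree with the reference simulator cannot finish step $T$ within $k$ queries.

**Part (b).** Take $\ell_*=0$ and $\psi(u)=\langle v,u\rangle$, with $v$ uniform on the unit sphere. These cut balls are convex. Under local access only integer values of $s$ can be queried, and there $|\ell(s)|\ge\Delta/2$. An answer can therefore differ from the reference answer only if $|u|\le R$ and $|\langle v,u\rangle|\ge\Delta/2$.

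For a unit vector $e$, the spherical cap bound [21] states that $\mathbb P(|\langle v,e\rangle|\ge t)\le2e^{-mt^2/2}$. So a fixed query gets a different answer with probability at most

$$\pi_*=2\exp(-\zeta^2m\varepsilon^2/128).$$

For a fixed seed, the queries made to the reference simulator do not depend on $v$. By a union bound, the true run makes more than $k$ queries by the end of step $T$ with probability at least $1-k\pi_*$. Summing over $k\ge0$ gives $(Q+1)(T+1)\ge1/(2\pi_*)$. Thus

$$Q\ge c'\varepsilon\exp(\zeta^2m\varepsilon^2/128)$$

for some $c'>0$ depending only on $\theta$. If $m\varepsilon^2\ge1$, multiply this by the bound in (a) and take square roots. If $m\varepsilon^2<1$, use $Q\ge1$. In both cases (b) follows.

**Part (c).** Choose a countable subset of $\Psi$ that is dense for uniform convergence on $B(0,R)$. Together with rational $\ell_*>0$, it gives a countable family of systems. Fix a random seed for which the safeguard is correct and obeys its cap on all of them. Almost every seed has this property.

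Put $k=(Q+1)(T+1)$, where we may take $Q$ to be an integer, and suppose $k(k+1)<e^{m\zeta^2/2}$. Let $(s_i,u_i)$ be the first $k$ queries made to the reference simulator, or all of them if there are fewer. The cap bound and a union bound over pairs give a unit vector $v$ for which $\langle v,\cdot\rangle$ is $\zeta$-Lipschitz on the finite set $\mathcal Q=\{0,u_1,u_2,\dots\}$. Extend it to $\mathbb R^m$ by

$$\chi(u)=\min_{y\in\mathcal Q}\big(\langle v,y\rangle+\zeta|u-y|\big).$$

Then $\psi=\langle v,\cdot\rangle-\chi$ belongs to $\Psi$ and vanishes on $\mathcal Q$.

Choose a rational $\ell_*>0$ such that $2\ell_*$ is below every positive $\ell(s_i)$. Choose $\psi'$ in the countable subset with $|\psi'-\psi|<\ell_*$ on $B(0,R)$. For $|u_i|\le R$, the inequality $\psi'(u_i)\ge\ell(s_i)-\ell_*$ then holds exactly when $\ell(s_i)\le0$.

On the system defined by $\psi'$ and $\ell_*$, all these answers agree with the reference simulator. The safeguard cannot finish step $T$ within $k$ queries, which contradicts its cap. Hence $k(k+1)\ge e^{m\zeta^2/2}$, and (c) follows. ∎

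## 9 Conclusion and Future Work

Under a cone condition of fixed angle, relative drift $\varepsilon\le1$ and a known initial anchor, keeping a black-box system safe costs $\Theta(1+m\varepsilon)$ expected queries per step when the simulator accepts intermediate states. In this setting, a running average can replace the grid search of ISSA. When right-angled corners are allowed, removing the intermediate states at fixed small $\varepsilon$, or imposing a hard cap on the queries, makes the cost exponential in $m$ again.

Three problems remain. First, our constants are large, and we do not know the optimal dependence on $\theta$. This matters for box constraints: a safe vertex of the box forces $\beta\le m^{-1/2}$, and for $\beta$ of that order Theorem 1(a) gives $O(1+m^4\varepsilon)$. Second, local access at $\theta=\pi/4$ and hard caps for $\theta\ge\pi/4$ are not settled. Third, our safeguards discard the value of $\phi(f(x,u))$. Additional structure in that value may lower the cost, and Theorem 3 does not exclude this.
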